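# Out-of-distribution generalization for learning open quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary that has been learned on random product states has also been learned on Haar-random states, because all locally scrambled ensembles give the same risk up to a constant factor. We extend this principle to quantum channels. If the target has Kraus rank $r$ and the model is any channel, then the risks over two locally scrambled ensembles satisfy $R_{\mathcal P}\le 4r^2\sqrt{R_{\mathcal Q}}$, whatever the number of qubits. The exponent $1/2$ improves to $2/3$ for Haar-random test states. Both exponents are optimal for every $r\ge2$, and the prefactor must grow at least polynomially in $r$. For $r=1$ the comparison remains linear, even for a non-unitary model. We also give a dimension-free guarantee for targets of arbitrary rank in terms of their Choi spectrum. Unentangled training data therefore suffice to learn any dynamics whose effective environment is small.

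## I. Introduction

A quantum neural network (QNN) is usually trained on states that are easy to prepare and then applied to states that are not. In-distribution generalization bounds [2] do not cover this change of inputs. For unitary dynamics, Caro et al. [1] showed that the change is harmless within a large class of distributions: the risks over any two *locally scrambled* ensembles differ by at most a factor of 2. Their theorem has since been used in learning circuits of bounded gate complexity [3]. Favre, Angrisani and Holmes [4] recently obtained tight product-to-Haar constants and extended the comparison of unitaries to general input ensembles.

Experimental dynamics are rarely unitary, and Ref. [1] asked what survives for channels. The known answers restrict either the prediction task or the channels. One can predict individual observables of the output of an arbitrary channel [5, 6], or estimate its Pauli error rates [8], from product inputs. Continuous-variable channels probed with coherent states are treated in Ref. [7]. For predicting the full output of an $n$-qubit channel, the closest work is again Ref. [4]. It proves no-go results for general channels and positive results for sparse Pauli channels, where training on product states costs a factor quadratic in the sparsity.

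Here we prove out-of-distribution generalization for every target of small Kraus rank. Its Kraus operators need no Pauli structure, locality or unitality, and the model is unrestricted. Examples include circuits with a few discarded ancillas, measurements or resets. The resulting equivalence of risks, Theorem 1, is a power law, and we determine its exponent exactly. In particular, the constant-factor equivalence of Ref. [1] fails as soon as the target is allowed two Kraus operators, but a dimension-free equivalence persists.

## II. Results

### A. Framework

The target $\mathcal E$ and the model $\mathcal F$ are channels from $n$ qubits to the same finite-dimensional system. Write $d=2^n$, $\Delta=\mathcal E-\mathcal F$ and $\psi=|\psi\rangle\langle\psi|$. For an ensemble $\mathcal P$ of pure states, define the *risk* and the *Hilbert–Schmidt risk* by

$$
R_{\mathcal P}=\tfrac14\,\mathbb E_{\psi\sim\mathcal P}\|\Delta(\psi)\|_1^2,\qquad 
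H_{\mathcal P}=\tfrac12\,\mathbb E_{\psi\sim\mathcal P}\|\Delta(\psi)\|_2^2 .
$$

These are the risks used in Refs. [1] and [4], respectively. They coincide for two unitaries. In general $H_{\mathcal P}\le R_{\mathcal P}$, because $\Delta(\psi)$ is Hermitian and traceless. We will bound the larger quantity on test states by the smaller one on training states, so our guarantees apply to both.

**Definition 1 (Locally scrambled ensembles [1]).** The class $\mathbb S_{\rm LS}$ consists of the laws of $U|0\rangle^{\otimes n}$, where the law of the random unitary $U$ is unchanged by right multiplication with any product of single-qubit unitaries. An ensemble belongs to $\mathbb S^{(2)}_{\rm LS}$ if its second moment $\mathbb E\,\psi^{\otimes2}$ equals that of a member of $\mathbb S_{\rm LS}$.

Members of $\mathbb S^{(2)}_{\rm LS}$ include products of Haar-random qubits ($\mathcal S_{\rm prod}$), products of random single-qubit stabilizer states, outputs of random circuits, and Haar-random states ($\mathcal S_{\rm Haar}$). A *$t$-design* is an ensemble with the same $t$-th moment as $\mathcal S_{\rm Haar}$.

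Let $\Phi$ be the maximally entangled state of a reference system and the input, and let $J_{\mathcal E}=(\mathrm{id}\otimes\mathcal E)(\Phi)$ be the Choi state. Its rank is the Kraus rank of $\mathcal E$. We compare all risks to the Choi distance (see, e.g., Ref. [13]),

$$
D=\tfrac12\|J\|_1,\qquad J=J_{\mathcal E}-J_{\mathcal F}.
$$

For two unitaries, $D^2$ is the Hilbert–Schmidt test cost of Ref. [1].

### B. Analytical Results

We first compare risks and then derive a guarantee for finite training sets. The proofs are in Appendix B.

#### 1. Equivalence of Locally Scrambled Risks for Channels

Our main technical result places every locally scrambled risk between two powers of $D$.

**Lemma 1.** Let $\mathcal E$ have Kraus rank at most $r$, let $\mathcal F$ be any channel, and let $\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$. Then

$$
\frac{D^3}{16r^4}\le H_{\mathcal Q}\le R_{\mathcal Q}\le D^{3/2}.
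$$

If $r=1$, then also $\frac1{16}D^2\le R_{\mathcal Q}\le\frac72D^2$.

Since $D$ does not depend on the ensemble, it can be eliminated.

**Theorem 1 (Equivalence of locally scrambled ensembles for comparing channels).** Let $\mathcal E$ have Kraus rank at most $r$, let $\mathcal F$ be any channel, and let $\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$.

(a) If $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$, then $R_{\mathcal P}\le(16r^4H_{\mathcal Q})^{1/2}$. In particular,

$$
\frac{R_{\mathcal Q}^2}{16r^4}\le R_{\mathcal P}\le 4r^2\sqrt{R_{\mathcal Q}} .
$$

(b) If $\mathcal P$ is a 2-design, then $R_{\mathcal P}\le2(16r^4H_{\mathcal Q})^{2/3}$.

(c) If $\mathcal P$ is a 1-design, then $R_{\mathcal P}\le(16r^4H_{\mathcal Q})^{1/3}$.

(d) If $r=1$ and $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$, then $R_{\mathcal Q}/56\le R_{\mathcal P}\le56R_{\mathcal Q}$.

Up to the value of the constant, the main theorem of Ref. [1] is the case of (d) in which target and model are both unitary.

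Weak noise can produce a large Kraus rank while leaving the Choi spectrum concentrated. The next result covers such targets.

**Theorem 2 (Targets of arbitrary rank).** Let $\mathcal E,\mathcal F$ be any channels. Let $\mathcal Q$ belong to $\mathbb S_{\rm LS}$ or be the product stabilizer ensemble, and put $\theta=2R_{\mathcal Q}^{1/4}$. If $\lambda_i$ are the eigenvalues of $J_{\mathcal E}$, then every $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$ satisfies

$$
R_{\mathcal P}^{2/3}\le D\le\sum_i\min\{\lambda_i,\theta\}.
$$

For $0<\theta\le1/4$, the sum is at most $\theta+S(J_{\mathcal E})/\log_2(1/\theta)$, where $S(\cdot)$ is the von Neumann entropy in bits.

#### 2. Out-of-Distribution Generalization for Dissipative QNNs

Let $\mathcal F_{\boldsymbol\alpha}$ be a circuit of fixed layout with $T\ge1$ trainable two-qubit channels. It may also contain any number of fixed channels, such as noise and the preparation or discarding of ancillas. Given independent training inputs $\psi_1,\dots,\psi_N\sim\mathcal Q$, define the training cost

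$$
C_N(\boldsymbol\alpha)=\frac1{2N}\sum_{j=1}^N\|\mathcal E(\psi_j)-\mathcal F_{\boldsymbol\alpha}(\psi_j)\|_2^2 .
$$

Each term consists of two purities and one overlap, all of which can be estimated by swap tests.

**Corollary 1 (Out-of-distribution generalization for channels).** Let $\mathcal E$ have Kraus rank at most $r$ and let $\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$. With probability at least $1-\zeta$, all $\boldsymbol\alpha$ and all $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$ satisfy

$$
R_{\mathcal P}(\boldsymbol\alpha)\le4r^2\sqrt{2C_N(\boldsymbol\alpha)+\mathcal O\!\left(\frac{T\log(3TN)+\log(1/\zeta)}{N}\right)} .
$$

For example, suppose the target is a polynomial-size circuit coupled to $\mathcal O(\log n)$ environment qubits. Then $r=\mathrm{poly}(n)$. Any polynomial-size model that fits polynomially many random product inputs to sufficiently small inverse-polynomial cost also predicts the entire output on Haar-random inputs.

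### C. Optimality Results

The fractional exponents and the dependence on the rank are both necessary. The examples are given in Appendix C.

**Theorem 3 (Optimality).** Let $\mathcal Q=\mathcal S_{\rm prod}$.

(i) There is a sequence of channel pairs with $D\to0$, each channel an equal mixture of two diagonal unitaries, such that

$$
H_{\mathcal Q}=R_{\mathcal Q}=D^{3+o(1)},\quad 
R_{\mathcal P}=D^{3/2+o(1)},\quad 
R_{\mathcal S_{\rm Haar}}=D^{2+o(1)},\quad 
R_{\mathcal P'}=D
$$

for some $\mathcal P\in\mathbb S_{\rm LS}$ and some 1-design $\mathcal P'$. Hence, for every $r\ge2$, the exponents $3$ and $3/2$ in Lemma 1 and $1/2$, $2/3$ and $1/3$ in Theorem 1 are optimal among bounds independent of $n$.

(ii) For every $r=2^k$ with $k\ge1$, there are pairs of Kraus rank $r$ with $R_{\mathcal Q}=r^{-\log_23}$ and $R_{\mathcal S_{\rm Haar}}\to1$ as $n\to\infty$. Hence the prefactors in Theorem 1(a)–(c) must grow at least polynomially in $r$.

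(iii) There are pairs with $S(J_{\mathcal E})\le2$, $R_{\mathcal Q}\to0$ and $D=\Theta(1/\log(1/R_{\mathcal Q}))$, matching the rate for $D$ in Theorem 2.

A footnote in Ref. [1] mentions an extension of its techniques to doubly stochastic channels. The channels in (i) are doubly stochastic, so no such extension can give a constant-factor equivalence of the risks above for all pairs in that class.

## III. Discussion

The Kraus rank of the target separates three regimes. At rank one, locally scrambled risks are linearly equivalent. At every fixed rank of two or more, they are equivalent up to a square root, and no better. With no restriction on the target, there is no dimension-free comparison. The rank of the model plays no role, so the guarantees also hold for a QNN running on noisy hardware.

Our bounds do not improve the constants of Ref. [4] for two unitaries, or its linear bounds for sparse Pauli channels. We have also not determined the optimal power of $r$. For the prefactor in Theorem 1(a), it lies between $\frac12\log_23$ and $2$. Finally, Corollary 1 concerns the amount and type of training data and does not address the difficulty of minimizing the cost.

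## IV. Methods

The main difficulty is the lower bound in Lemma 1. For two unitaries, the risk is an average infidelity and depends linearly on each Choi state. For channels, $H_{\mathcal Q}$ is a signed sum over pairs of Kraus operators, and its terms can cancel. We therefore bound the matrix elements of $J$ directly, in three steps.

First, we erase each reference qubit with probability $1/2$. The projector $\Phi$ is an average of reflections that act trivially on the erased qubits, so matrix elements of $J$ can be recovered from what remains. This is an operator version of the inversion used in population recovery by Dvir et al. [9], which Flammia and O'Donnell [8] applied to Pauli error rates.

Second, product inputs turn out to correspond to erasure probability $1/3$. We use the room between $1/3$ and $1/2$ to apply depolarizing noise. The reverse hypercontractive inequality of Cubitt et al. [10] then replaces the operator norms in the first step by normalized Schatten 4-norms.

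Third, trace preservation gives a bound in normalized Schatten 1-norms. Interpolating between the two yields $\|J\|_\infty^3\le16rH_{\mathcal Q}$. The lower bound follows because $J$ has at most $r$ positive eigenvalues.

The upper bound combines forward hypercontractivity [11, 12] with a second interpolation.

---

# Supplementary Material

## Appendix A: Preliminaries

We write $\|\cdot\|_p$ for Schatten norms. For an operator $K$ from the input space to any finite-dimensional space, put

$$
\|K\|_{L_p}=d^{-1/p}\|K\|_p,\qquad |K\rangle\!\rangle=(I\otimes K)|\Phi\rangle .
$$

Then $\langle\!\langle K|L\rangle\!\rangle=d^{-1}\operatorname{Tr}K^\dagger L$, and $L_p$ is dual to $L_{p'}$ under this pairing when $1/p+1/p'=1$.

List the Kraus operators of both channels as $A_a$, with signs $s_a=+1$ for $\mathcal E$ and $s_a=-1$ for $\mathcal F$. With a bar denoting complex conjugation,

$$
J=\sum_as_a|A_a\rangle\!\rangle\langle\!\langle A_a|,\qquad 
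\Delta(\psi)=d\operatorname{Tr}_{\rm ref}[(\bar\psi\otimes I)J].\tag{A1}
$$

We abbreviate $\delta(\psi)=\frac12\|\Delta(\psi)\|_1\in[0,1]$, so that $R_{\mathcal P}=\mathbb E\,\delta^2$.

If $\rho,\sigma$ are states and $\operatorname{rank}\rho\le k$, then $\rho-\sigma$ has at most $k$ positive eigenvalues, and they sum to $\frac12\|\rho-\sigma\|_1$. Hence

$$
\tfrac12\|\rho-\sigma\|_1\le\sqrt k\,\|\rho-\sigma\|_2,\qquad 
\tfrac12\|\rho-\sigma\|_1\le k\|\rho-\sigma\|_\infty .\tag{A2}
$$

Expand an $n$-qubit operator in Pauli strings as $M=\sum_P\widehat M(P)P$, and let $|P|$ be the weight of $P$. The product depolarizing channel is

$$
\mathcal D_\gamma(M)=\sum_P\gamma^{|P|}\widehat M(P)P=\sum_Pq_P\,PMP,\qquad 
q_P=\left(\tfrac{1+3\gamma}4\right)^{n-|P|}\left(\tfrac{1-\gamma}4\right)^{|P|}.
$$

We use two published inequalities, valid for all $n$, all $M\ge0$ and $\gamma\ge0$.

- **Hypercontractivity [11, 12].** If $1\le p<q<\infty$ and $\gamma^2\le\frac{p-1}{q-1}$, then $\|\mathcal D_\gamma M\|_{L_q}\le\|M\|_{L_p}$.
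- **Reverse hypercontractivity [10, Theorem 4].** If $0<q<p\le1$ and $\gamma^2\le\frac{1-p}{1-q}$, then $\|\mathcal D_\gamma M\|_{L_q}\ge\|M\|_{L_p}$.

Averaging the invariance in Definition 1 over Haar-random single-qubit unitaries shows that a state from an ensemble in $\mathbb S_{\rm LS}$ is distributed as

$$
|\psi\rangle=U|\phi\rangle,\qquad\phi\sim\mathcal S_{\rm prod}\text{ independent of }U.\tag{A3}
$$

For ensembles in $\mathbb S^{(2)}_{\rm LS}$, we may use (A3) in any expectation of degree at most two in $\psi$.

The Bloch vector $\boldsymbol x$ of a Haar-random qubit has $\mathbb E x_i=0$ and $\mathbb E x_ix_j=\delta_{ij}/3$. Therefore

$$
\mathbb E_{\phi\sim\mathcal S_{\rm prod}}|\langle\phi|M|\phi\rangle|^2=\sum_P3^{-|P|}|\widehat M(P)|^2=\|\mathcal D_{1/\sqrt3}M\|_{L_2}^2.\tag{A4}
$$

It follows that every ensemble in $\mathbb S^{(2)}_{\rm LS}$ satisfies $\mathbb E\psi=I/d$ and

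$$
\mathbb E|\langle\psi|M|\psi\rangle|^2\le\tfrac13\|M\|_{L_2}^2\quad\text{if }\operatorname{Tr}M=0,\tag{A5}
$$

$$
\mathbb E\langle\psi|M|\psi\rangle^2\le\|M\|_{L_{4/3}}^2\quad\text{if }M\ge0.\tag{A6}
$$

Both follow by applying (A4) to $U^\dagger MU$. The second also uses hypercontractivity with $(p,q)=(4/3,2)$.

## Appendix B: Analytical Results

### 1. Equivalence of Locally Scrambled Risks for Comparing Channels

Define

$$
\Xi_t(\Delta)=\sum_{a,b}s_as_b\sum_Pt^{|P|}\big|\widehat{A_a^\dagger A_b}(P)\big|^2 .
$$

Since $\|\Delta(\phi)\|_2^2=\sum_{a,b}s_as_b|\langle\phi|A_a^\dagger A_b|\phi\rangle|^2$, Eq. (A4) gives

$$
\Xi_{1/3}(\Delta)=2H_{\mathcal S_{\rm prod}}.\tag{B1}
$$

We begin with a bound at $t=1/2$. Throughout, $K$ and $L$ map the input space to the output space.

**Lemma B.1.** If $\mathcal E$ has Kraus rank at most $r$, then

$$
|\langle\!\langle K|J|L\rangle\!\rangle|\le2\sqrt{r\,\Xi_{1/2}(\Delta)}\;\|K\|_\infty\|L\|_\infty .
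$$

*Proof.* Let $S\subseteq\{1,\dots,n\}$ be uniformly random, and let $J_S=\operatorname{Tr}_SJ$ be the partial trace over the reference qubits in $S$. Let $\Phi_i$ be the Bell projector on the $i$-th reference and input qubits. The reflections $\Theta_i=2\Phi_i-I$ satisfy

$$
\Phi=\prod_i\frac{I+\Theta_i}2=\mathbb E_S\prod_{i\notin S}\Theta_i .
$$

Consequently,

$$
\langle\!\langle K|J|L\rangle\!\rangle=\mathbb E_S\operatorname{Tr}\Big[J\,(I\otimes L)\Big(\prod_{i\notin S}\Theta_i\Big)(I\otimes K^\dagger)\Big].
$$

The operator multiplying $J$ is the identity on the reference qubits in $S$ and has norm at most $\|K\|_\infty\|L\|_\infty$. Thus

$$
|\langle\!\langle K|J|L\rangle\!\rangle|\le\|K\|_\infty\|L\|_\infty\,\mathbb E_S\|J_S\|_1 .
$$

The state $\operatorname{Tr}_SJ_{\mathcal E}$ has rank at most $r2^{|S|}$. By (A2) and Jensen's inequality,

$$
\mathbb E_S\|J_S\|_1\le2\big(r\,\mathbb E_S\,2^{|S|}\|J_S\|_2^2\big)^{1/2}.
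$$

It remains to evaluate this expectation. For any vectors $u,v$,

$$
\operatorname{Tr}\big[\operatorname{Tr}_S|u\rangle\langle u|\;\operatorname{Tr}_S|v\rangle\langle v|\big]
=\sum_{x,y\in\{0,1\}^S}\big|\langle u|(|x\rangle\langle y|\otimes I)|v\rangle\big|^2
=2^{-|S|}\!\!\sum_{\operatorname{supp}P\subseteq S}\!\!|\langle u|P\otimes I|v\rangle|^2,
$$

where the last step changes the orthonormal operator basis on $S$. Moreover, $\langle\!\langle A_a|P\otimes I|A_b\rangle\!\rangle=\pm\widehat{A_a^\dagger A_b}(P)$, because $P^T=\pm P$. Hence

$$
2^{|S|}\|J_S\|_2^2=\sum_{a,b}s_as_b\sum_{\operatorname{supp}P\subseteq S}\big|\widehat{A_a^\dagger A_b}(P)\big|^2.
$$

The event $\operatorname{supp}P\subseteq S$ has probability $2^{-|P|}$, so the average over $S$ is $\Xi_{1/2}(\Delta)$. ∎

Next we pass from $t=1/2$ to $t=1/3$ and weaken the norms on $K$ and $L$.

**Lemma B.2.** If $\mathcal E$ has Kraus rank at most $r$, then

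$$
|\langle\!\langle K|J|L\rangle\!\rangle|\le\sqrt{8rH_{\mathcal S_{\rm prod}}}\;\|K\|_{L_4}\|L\|_{L_4}.
$$

*Proof.* Take $\gamma=\sqrt{2/3}$. Append to the output a register with orthonormal basis $\{|P\rangle\}$ indexed by Pauli strings, and define the injective linear map

$$
A\mapsto\widetilde A=\sum_P\sqrt{q_P}\;AP\otimes|P\rangle .
$$

It satisfies $\widetilde A^\dagger\widetilde B=\mathcal D_\gamma(A^\dagger B)$. Since $\mathcal D_\gamma(I)=I$, the $\widetilde A_a$ are Kraus operators of two channels $\widetilde{\mathcal E}$ and $\widetilde{\mathcal F}$, the first of rank at most $r$. Denote their difference by $\widetilde\Delta$ and the difference of their Choi states by $\widetilde J$. Then

$$
\Xi_{1/2}(\widetilde\Delta)=\Xi_{\gamma^2/2}(\Delta)=\Xi_{1/3}(\Delta).\tag{B2}
$$

Reverse hypercontractivity with $(p,q)=(2/3,1/2)$ gives, for every $A$,

$$
\|\widetilde A\|_{L_1}^2=\|\mathcal D_\gamma(A^\dagger A)\|_{L_{1/2}}\ge\|A^\dagger A\|_{L_{2/3}}=\|A\|_{L_{4/3}}^2 .
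$$

By Hölder's inequality, $|\langle\!\langle K|A\rangle\!\rangle|\le\|K\|_{L_4}\|\widetilde A\|_{L_1}$. The Hahn–Banach theorem therefore extends the functional $\widetilde A\mapsto\langle\!\langle K|A\rangle\!\rangle$ to all operators into the enlarged output space, with norm at most $\|K\|_{L_4}$ on $L_1$. By duality, there is an operator $K'$ such that

$$
\|K'\|_\infty\le\|K\|_{L_4},\qquad\langle\!\langle K'|\widetilde A\rangle\!\rangle=\langle\!\langle K|A\rangle\!\rangle\quad\text{for all }A.
$$

Choose $L'$ in the same way. By (A1), $\langle\!\langle K|J|L\rangle\!\rangle=\langle\!\langle K'|\widetilde J|L'\rangle\!\rangle$. Now apply Lemma B.1 to $\widetilde{\mathcal E},\widetilde{\mathcal F}$ and use (B1) and (B2). ∎

Interpolation converts such estimates into bounds on the eigenvalues of $J$.

**Lemma B.3.** Suppose that $|\langle\!\langle K|J|L\rangle\!\rangle|\le\eta\|K\|_{L_p}\|L\|_{L_p}$ for all $K,L$. If $p=4$, then $\|J\|_\infty^3\le2\eta^2$. If $p=\infty$, then $\|J\|_\infty^2\le2\eta$.

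*Proof.* Let $B_j$ be the Kraus operators of a single channel. For every unit vector $c$, Cauchy–Schwarz and $\sum_jB_j^\dagger B_j=I$ give $\|\sum_jc_jB_j\|_\infty\le1$. Thus

$$
\Big(\sum_j|\langle\!\langle K|B_j\rangle\!\rangle|^2\Big)^{1/2}=\sup_c\Big|\sum_jc_j\langle\!\langle K|B_j\rangle\!\rangle\Big|\le\|K\|_{L_1}.
$$

Applying this to both channels yields

$$
|\langle\!\langle K|J|L\rangle\!\rangle|\le2\|K\|_{L_1}\|L\|_{L_1}.\tag{B3}
$$

Choose $K$ with $\|K\|_{L_2}=1$ and $|\langle\!\langle K|J|K\rangle\!\rangle|=\|J\|_\infty$. Write its singular value decomposition as $\sum_j\kappa_j|u_j\rangle\langle v_j|$ with $\kappa_j>0$, and set

$$
K_z=\sum_j\kappa_j^z|u_j\rangle\langle v_j|,\qquad f(z)=\langle\!\langle K_{\bar z}|J|K_z\rangle\!\rangle .
$$

The function $f$ is entire and bounded on vertical strips. Also $\|K_z\|_{L_q}=1$ whenever $\operatorname{Re}z=2/q$, including $q=\infty$. Hence $|f|\le\eta$ on $\operatorname{Re}z=2/p$, and $|f|\le2$ on $\operatorname{Re}z=2$ by (B3). The three-lines theorem gives $|f(1)|\le\eta^{2/3}2^{1/3}$ for $p=4$ and $|f(1)|\le\eta^{1/2}2^{1/2}$ for $p=\infty$. ∎

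The upper bounds on the risk need no rank assumption.

**Lemma B.4.** For any two channels, $R_{\mathcal P}\le D$ if $\mathcal P$ is a 1-design, $R_{\mathcal P}\le2D^2$ if $\mathcal P$ is a 2-design, and $R_{\mathcal P}\le D^{3/2}$ if $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$.

*Proof.* Splitting a Hermitian operator $Y$ into its positive and negative parts shows that, for every vector $\chi$ on the reference system,

$$
\|(\langle\chi|\otimes I)Y(|\chi\rangle\otimes I)\|_1\le\operatorname{Tr}[(|\chi\rangle\langle\chi|\otimes I)|Y|].\tag{B4}
$$

Define $M\ge0$ by $\bar M=\frac d2\operatorname{Tr}_{\rm out}|J|$. Then $\operatorname{Tr}M=dD$, and (A1) and (B4) give $\delta(\psi)\le\langle\psi|M|\psi\rangle$. For a 1-design, $R_{\mathcal P}\le\mathbb E\delta\le D$. For a 2-design,

$$
R_{\mathcal P}\le\frac{(\operatorname{Tr}M)^2+\operatorname{Tr}M^2}{d(d+1)}\le2D^2.
$$

Now let $\mathcal P\in\mathbb S^{(2)}_{\rm LS}$, and assume $R=R_{\mathcal P}>0$. Put $G=d\,\mathbb E[\delta(\psi)\bar\psi]\ge0$. By Cauchy–Schwarz and (A6),

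$$
\|G\|_{L_4}^4=\mathbb E\big[\delta(\psi)\langle\psi|\bar G^3|\psi\rangle\big]\le\sqrt R\,\|G^3\|_{L_{4/3}}=\sqrt R\,\|G\|_{L_4}^3 .
$$

Thus $\|G\|_{L_4}^4\le R^2$.

Taking powers of $G$ on its support, let $Y(z)=(G^z\otimes I)J(G^z\otimes I)$. On $\operatorname{Re}z=0$ we have $\|Y(z)\|_1\le2D$. Both Choi states have reference marginal $I/d$, so on $\operatorname{Re}z=2$ we have

$$
\|Y(z)\|_1\le\operatorname{Tr}[(G^4\otimes I)(J_{\mathcal E}+J_{\mathcal F})]=2\|G\|_{L_4}^4\le2R^2 .
$$

The three-lines theorem gives $\|Y(1/2)\|_1\le2D^{3/4}R^{1/2}$.

Almost every $\psi$ with $\delta(\psi)>0$ has $|\bar\psi\rangle$ in the support of $G$. For these states, $|\chi\rangle=G^{-1/2}|\bar\psi\rangle$ satisfies

$$
\Delta(\psi)=d(\langle\chi|\otimes I)Y(1/2)(|\chi\rangle\otimes I).
$$

Furthermore, $d\,\mathbb E[\delta|\chi\rangle\langle\chi|]$ is the support projector of $G$. By (B4),

$$
2R=\mathbb E\big[\delta(\psi)\|\Delta(\psi)\|_1\big]\le\|Y(1/2)\|_1\le2D^{3/4}R^{1/2}.
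$$

Hence $R\le D^{3/2}$. ∎

For a target of rank one, a direct expansion gives linear bounds. The factor $2/3$ below is the spectral gap familiar from gate verification with product inputs [14]. The additional work is to control the coherent part of the error.

**Lemma B.5.** If $\mathcal E$ has Kraus rank one and $\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$, then $\frac1{16}D^2\le R_{\mathcal Q}\le\frac72D^2$.

*Proof.* Write $R=R_{\mathcal Q}$ and $\mathcal E(\rho)=V\rho V^\dagger$, where $V$ is an isometry. Decompose the Kraus operators of $\mathcal F$ as $\beta_jV+C_j$ with $\langle\!\langle V|C_j\rangle\!\rangle=0$. Put

$$
\epsilon=\sum_j\|C_j\|_{L_2}^2,\quad K=\sum_j\bar\beta_jC_j,\quad\kappa=\|K\|_{L_2},\quad\mathcal C(\rho)=\sum_jC_j\rho C_j^\dagger .
$$

Trace preservation gives $\sum_j|\beta_j|^2=1-\epsilon$, so

$$
\Delta(\rho)=\epsilon V\rho V^\dagger-K\rho V^\dagger-V\rho K^\dagger-\mathcal C(\rho).\tag{B5}
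$$

Both $J$ and $\Delta(\psi)$ are traceless with at most one positive eigenvalue. For each of them, the largest eigenvalue equals the operator norm and equals half the trace norm.

We have $J|V\rangle\!\rangle=\epsilon|V\rangle\!\rangle-|K\rangle\!\rangle$. Dropping the term $-\mathcal C$ gives $D\le\epsilon/2+\sqrt{\epsilon^2/4+\kappa^2}$. With Cauchy–Schwarz, these two facts imply

$$
\epsilon^2+\kappa^2\le D^2\le\tfrac43(\epsilon^2+\kappa^2).\tag{B6}
$$

Let $v=V|\psi\rangle$, $w=K|\psi\rangle$ and $z=\langle v|w\rangle$. Then $\mathbb E\|w\|^2=\kappa^2$, and $\mathbb E|z|^2\le\kappa^2/3$ by (A5). Dropping $-\mathcal C(\psi)$ in (B5) gives $\delta\le\epsilon+|z|+\|w\|$. Therefore

$$
R\le\big(\epsilon+(1+3^{-1/2})\kappa\big)^2\le\tfrac72(\epsilon^2+\kappa^2)\le\tfrac72D^2 .
$$

For the lower bound, let $\Pi=I-|v\rangle\langle v|$ and

$$
a=\langle v|\Delta(\psi)|v\rangle=\operatorname{Tr}[\Pi\,\mathcal C(\psi)],\quad b=\|\Pi\Delta(\psi)v\|,\quad c=\langle v|\mathcal C(\psi)|v\rangle .
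$$

Then $a^2+b^2\le\delta^2$ and $a+c=\epsilon-2\operatorname{Re}z$. Applying (A5) to each $V^\dagger C_j$ gives $\mathbb Ec\le\epsilon/3$. Since $\mathbb Ez=0$, we get $\mathbb Ea\ge2\epsilon/3$, and hence $\epsilon\le\frac32\sqrt R$.

Positivity of $\mathcal C(\psi)$ gives $\|\Pi\,\mathcal C(\psi)v\|\le\sqrt{ac}\le a+c/4$. By (B5),

$$
\|\Pi w\|\le b+a+\tfrac c4\le b+\tfrac34a+\tfrac\epsilon4+\tfrac{|z|}2\le\tfrac54\delta+\tfrac\epsilon4+\tfrac{|z|}2 .
$$

Take root mean squares and use $\mathbb E\|\Pi w\|^2\ge\frac23\kappa^2$. This gives

$$
\Big(\sqrt{\tfrac23}-\tfrac1{2\sqrt3}\Big)\kappa\le\tfrac{13}8\sqrt R,
$$

so $\kappa\le3.1\sqrt R$. By (B6), $D^2\le\frac43(2.25+9.61)R\le16R$. ∎

We can now assemble the main results.

*Proof of Lemma 1.* Lemmas B.2 and B.3 give $\|J\|_\infty^3\le16rH_{\mathcal S_{\rm prod}}$. By (A2), $D\le r\|J\|_\infty$, so $D^3\le16r^4H_{\mathcal S_{\rm prod}}$.

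Precomposing both channels with a unitary $U$ preserves their Kraus ranks and conjugates $J$ by $U^T\otimes I$. It therefore preserves $D$. The Hilbert–Schmidt loss is quadratic in $\psi$, so by (A3), $H_{\mathcal Q}$ is the average over $U$ of $H_{\mathcal S_{\rm prod}}$ for the precomposed pair. This proves $D^3\le16r^4H_{\mathcal Q}$. The remaining claims are Lemmas B.4 and B.5. ∎

*Proof of Theorem 1.* Insert $D\le(16r^4H_{\mathcal Q})^{1/3}$ into the three bounds of Lemma B.4 to obtain (a)–(c). The two-sided form of (a) follows from $H\le R$ and exchanging $\mathcal P$ with $\mathcal Q$. Part (d) follows from Lemma B.5, since $\frac72\cdot16=56$. ∎

### 2. Targets of Arbitrary Kraus Rank

The operator $\Sigma_\phi$ below is a rescaled classical shadow [15]. It is also the observable underlying the estimator of Ref. [8].

*Proof of Theorem 2.* Let $\phi=\bigotimes_i\phi_i$ be a product of Haar-random or random stabilizer qubits, and put

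$$
\Sigma_\phi=\bigotimes_i\frac{3\phi_i-I}2 .
$$

Each factor has eigenvalues $1$ and $-1/2$, so $\|\Sigma_\phi\|_\infty=1$. The identity $\mathbb E[\bar\phi_i\otimes\phi_i]=(I+2\Phi_i)/6$ gives $\Phi=d\,\mathbb E[\bar\phi\otimes\Sigma_\phi]$. By (A1),

$$
|\langle\!\langle K|J|L\rangle\!\rangle|=\big|\mathbb E\operatorname{Tr}[\Delta(\phi)L\Sigma_\phi K^\dagger]\big|\le2\|K\|_\infty\|L\|_\infty\,\mathbb E\delta(\phi).
$$

Lemma B.3 yields $\|J\|_\infty^2\le4\,\mathbb E\delta$. Precomposing with $U$ and averaging as in (A3) extends this to every $\mathcal Q\in\mathbb S_{\rm LS}$. Since $\mathbb E\delta\le\sqrt{R_{\mathcal Q}}$, we obtain $\|J\|_\infty\le\theta$.

Order all eigenvalues decreasingly. As $J\le J_{\mathcal E}$, the $i$-th eigenvalue of $J$ is at most $\min\{\lambda_i,\theta\}$. Summing the positive ones bounds $D$, and Lemma B.4 bounds $R_{\mathcal P}$.

Finally, let $0<\theta\le1/4$ and $h(x)=x\log_2(1/x)$. Every $\lambda\le1/2$ satisfies

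$$
\min\{\lambda,\theta\}\log_2(1/\theta)\le h(\lambda).
$$

This is immediate for $\lambda\le\theta$. For $\lambda\in[\theta,1/2]$, it follows from concavity of $h$ and $h(\theta)\le h(1/4)=h(1/2)$. At most one eigenvalue exceeds $1/2$, and it contributes $\theta$ to the sum. ∎

### 3. Out-of-Distribution Generalization for Dissipative QNNs

The in-distribution step is a standard covering argument of the kind used in Ref. [2].

*Proof of Corollary 1.* Two-qubit channels lie in the diamond-norm unit ball of a real space of dimension 256. They therefore admit a $1/(TN)$-net of at most $(3TN)^{256}$ channels. Replacing the trainable gates one at a time shows that every model is within diamond norm $1/N$ of one of at most $(3TN)^{256T}$ channels. The loss $\frac12\|\Delta(\psi)\|_2^2$ lies in $[0,1]$, and this replacement changes it by at most $1/N$.

Put $u=256T\ln(3TN)+\ln(1/\zeta)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\zeta$ every channel in the net satisfies

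$$
H_{\mathcal Q}\le C_N+\sqrt{2H_{\mathcal Q}u/N}\le C_N+\tfrac12H_{\mathcal Q}+u/N .
$$

On this event, $H_{\mathcal Q}(\boldsymbol\alpha)\le2C_N(\boldsymbol\alpha)+(2u+3)/N$ for all $\boldsymbol\alpha$. Theorem 1(a) completes the proof. ∎

## Appendix C: Optimality Results

### 1. The Exponents

We use opposite Hamming balls, which are the classical near-extremizers of reverse hypercontractivity [16].

*Proof of Theorem 3(i).* Let $n=m+1$ and $t>0$. For $x\in\{0,1\}^m$, put $s(x)=m^{-1/2}\sum_i(-1)^{x_i}$. Let $F_\pm$ project onto the strings with $\pm s(x)\ge t$, and let $\mu=2^{-m}\operatorname{Tr}F_\pm$. Define the mutually orthogonal projectors

$$
\Pi_0=|0\rangle\langle0|\otimes F_+,\qquad\Pi_1=|1\rangle\langle1|\otimes F_- .
$$

The target applies $I$ or $I-2\Pi_0-2\Pi_1$ with equal probability. The model applies $I-2\Pi_0$ or $I-2\Pi_1$ with equal probability. Expanding gives

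$$
\Delta(\rho)=2(\Pi_0\rho\Pi_1+\Pi_1\rho\Pi_0).
$$

It follows that $D=\mu$ and

$$
\delta(\psi)^2=\tfrac12\|\Delta(\psi)\|_2^2=4\langle\psi|\Pi_0|\psi\rangle\langle\psi|\Pi_1|\psi\rangle .
$$

Measure two copies of a Haar-random product state of $m$ qubits in the computational basis, with outcomes $x$ and $y$. The pairs $(x_i,y_i)$ are independent, have uniform marginals, and agree with probability $2/3$. Put

$$
p_\pm=\Pr[s(x)\ge t,\ \pm s(y)\ge t].
$$

We evaluate four risks.

- A Haar-random qubit has $\mathbb E|\langle0|\phi\rangle|^2|\langle1|\phi\rangle|^2=1/6$, so $H_{\mathcal Q}=R_{\mathcal Q}=\frac23p_-$.
- Let $\mathcal P\in\mathbb S_{\rm LS}$ consist of Haar-random product states followed by CNOTs from the first qubit to all others. This circuit fixes $\Pi_0$ and conjugates $\Pi_1$ to $|1\rangle\langle1|\otimes F_+$, so $R_{\mathcal P}=\frac23p_+$.
- The second moment of the Haar measure gives $R_{\mathcal S_{\rm Haar}}=\frac d{d+1}\mu^2$.
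- Let $\mathcal P'$ be uniform on the orthonormal basis $(|0,x\rangle\pm|1,x\oplus1^m\rangle)/\sqrt2$. It is a 1-design, and $R_{\mathcal P'}=\mu$.

As $m\to\infty$, the pair $(s(x),s(y))$ converges in law to standard Gaussians of correlation $1/3$. For standard Gaussians $g,g'$ of correlation $\varrho\in(-1,1)$, the tails as $t\to\infty$ are

$$
\Pr[g\ge t]=e^{-(1+o(1))t^2/2},\qquad\Pr[g\ge t,\,g'\ge t]=e^{-(1+o(1))t^2/(1+\varrho)}.
$$

Let $t\to\infty$, choosing $m$ sufficiently large for each $t$. Taking $\varrho=\pm1/3$ gives $p_+=\mu^{3/2+o(1)}$ and $p_-=\mu^{3+o(1)}$, as required. ∎

### 2. The Dependence on Rank and Entropy

The remaining examples are built from measure-and-prepare channels, which also appear in the no-go results of Ref. [4].

*Proof of Theorem 3(ii) and (iii).* On $k+m$ qubits, let $\mathcal E_b$, for $b\in\{0,1\}$, have the $2^k$ Kraus operators

$$
|b\oplus x_1\oplus\dots\oplus x_k\rangle\langle x|\otimes I^{\otimes m},\qquad x\in\{0,1\}^k .
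$$

Take $\mathcal E=\mathcal E_0$ and $\mathcal F=\mathcal E_1$. Their Choi states are orthogonal, so $D=1$, and

$$
\Delta(\psi)=Z\otimes\operatorname{Tr}_{1,\dots,k}[(Z^{\otimes k}\otimes I)\psi].
$$

If $\omega$ is the marginal of $\psi$ on the first $k$ qubits, the Schmidt decomposition gives $\delta(\psi)=\|\sqrt\omega Z^{\otimes k}\sqrt\omega\|_1$.

For product inputs this equals $|\operatorname{Tr}\omega Z^{\otimes k}|$, so $R_{\mathcal Q}=3^{-k}=r^{-\log_23}$. For Haar-random inputs,

$$
\mathbb E\operatorname{Tr}\omega^2=\frac{2^k+2^m}{2^{k+m}+1}\to2^{-k}\qquad(m\to\infty).
$$

Thus $\omega\to I/2^k$ in probability, and $R_{\mathcal S_{\rm Haar}}\to1$. The Haar ensemble belongs to each of the three test classes in Theorem 1(a)–(c), which proves (ii).

For (iii), take $m=0$ and replace $\mathcal E_b$ by $\frac1k\mathcal E_b\oplus(1-\frac1k)\,\mathrm{id}$, where the two branches have orthogonal output spaces. The Choi state of $\mathcal E_b$ has entropy $k$, so the new target has Choi entropy at most $\frac1k\cdot k+1=2$. Now $D=1/k$ and $R_{\mathcal Q}=k^{-2}3^{-k}$, which gives $D=\Theta(1/\log(1/R_{\mathcal Q}))$ as $k\to\infty$. ∎
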